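# Threshold Switching Costs Up to Two Moments in High Dimensional Time Series with Polynomial Tails.

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimation theory for high dimensional time series relies on moment bounds that do not grow with the dimension. A contractive linear Vector Autoregression (VAR) inherits such bounds from its noise. We show that a contractive *threshold* VAR need not, and we determine the loss. Suppose there are $l$ regimes, selected by finitely many coordinates, the transition matrices have $s$-sparse rows and norm at most $\rho<1$, and the noise has tail index $\alpha>2$. Put $a=\log_s(1/\rho)$ and $b=\log_l(1/\rho)$. The best tail index valid uniformly in the dimension is $\alpha$ if $\alpha(a+b)\ge1$, and otherwise it is
$$\frac{\alpha-2+2\alpha a}{1-2b},$$
which decreases to $\alpha-2$ as $\rho\to1$. The upper and lower tail bounds match up to logarithms in every dimension. For arbitrary partitions of the state space, no moments are lost if $l\rho^\alpha<1$, while even tightness can fail if $l\rho^\alpha>1$. As an application, we obtain estimation rates for sparse threshold VAR models that contain no mixing constant.

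## 1. Introduction

Halder and Michailidis (2022) study penalized estimation for time series that are high dimensional, endogenous and polynomially tailed. Their Example 5.4 is the threshold VAR
$$z_t=A_{S_{t-1}}z_{t-1}+\eta_t,\qquad S_t=j\ \text{ if } z_t\in\mathcal G_j,\tag{1}$$
where $\mathcal G_1,\dots,\mathcal G_l$ is a Borel partition of $\mathbb R^p$ and the $\eta_t$ are iid. They stress that heavy tailed noise makes the predictors of such a model heavy tailed. We ask *how* heavy: if every $A_j$ is a strict contraction, does each component of $z_t$ have the moments of the noise, with bounds free of $p$?

The question matters because such bounds are the usual starting point of robust theory. Wang and Tsay (2023) assume bounded moments of order $2+2\epsilon$ for the observed series, and their rate depends on $\epsilon$. Liu and Zhang (2021) make a similar assumption. For linear models, tail conditions pass from the noise to the series through the moving average representation; see, e.g., Masini, Medeiros and Mendes (2022). For (1), Halder and Michailidis use a drift condition for $1+\|z\|^2$, whose constants depend on $p$.

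The closest earlier results concern a fixed threshold model, and they suggest a positive answer. Brachner, Fasen and Lindner (2009) show that regularly varying noise produces O-regularly varying stationary tails, and regularly varying tails under further conditions. Pan and He (2023) show that, with regime specific innovations, the stationary tail has the order of the heaviest one. Random coefficients and switching can create power laws (Kesten, 1973; Herrera-Marín, 2026), but those mechanisms need periods of expansion, which we exclude. Recent finite sample theory for switched systems (Wang and Tyagi, 2026) uses sub-Gaussian noise. We know of no earlier determination of the tails of (1) uniformly in $p$.

The answer turns out to be negative. Our contributions are as follows.

1. We determine the worst case tail of a self-exciting threshold VAR, up to logarithms, at every level and in every dimension. Moments can be lost with two regimes, one threshold coordinate and two nonzero entries per row.
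2. We show that moments of order $q$ are bounded uniformly in $p$, for every $\rho<1$, if and only if $q\le\alpha-2$.
3. For arbitrary partitions, we find a sharp transition at $l\rho^\alpha=1$.
4. We deduce explicit conditions under which a robust LASSO estimates (1) at the rate $\sqrt{s\log(np)/n}$.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Elements of $[l]^m$, where $[l]=\{1,\dots,l\}$, are called words. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the noise density, on $\rho$ and $l$, and on the number $d$ of threshold variables. In particular, they do not depend on $p$ or $s$.

## 2. Setting Up the Model: Preliminaries.

### 2.1 Some Notions on the Noise.

**Definition 2.1.** Noise of index $\alpha$: The entries $\eta_{ti}$ are iid copies of a variable $\eta$ with a symmetric, continuous, positive density $f$. For some $\alpha>2$,
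$$c_0x^{-\alpha}\le\mathbb P(|\eta|>x)\le C_0x^{-\alpha}\quad(x\ge1),\qquad \int\big(\sqrt{f(u)}-\sqrt{f(u-h)}\big)^2du\le C_0h^2\quad(h\in\mathbb R).$$

The last condition follows from finite Fisher information. Student's $t$ with $\alpha$ degrees of freedom is an example. By the tail bounds, we can fix $K>3$ such that
$$\mathbb P\big(2x<\eta\le(K-1)x\big)\ge cx^{-\alpha}\qquad(x\ge1).\tag{2}$$

Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $d_H$ dominates total variation, and $P(F)\le2Q(F)+2d_H^2(P,Q)$ for every event $F$. Its square is subadditive over products, so
$$d_H^2\big(\mathrm{Law}(\eta_t),\mathrm{Law}(\eta_t+h)\big)\le\min\{2,C_0\|h\|^2\}\qquad(h\in\mathbb R^p).\tag{3}$$

### 2.2 Some Notions on the Regimes.

Fix $l\ge2$, $d\ge1$ and $\rho\in(0,1)$.

**Definition 2.2.** Contractive model: Model (1) is contractive if its noise has index $\alpha$ and $\max_j\|A_j\|_2\le\rho$.

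Such a model satisfies a drift condition for $1+\|z\|$, and bounded sets are small because $f$ is continuous and positive. It is therefore geometrically ergodic (Meyn and Tweedie, 2009, Theorem 15.0.1). We always take the stationary solution. Iterating (1) gives
$$v^\top z_t=\sum_{k\ge0}Y_k,\qquad Y_k=v^\top A_{S_{t-1}}\cdots A_{S_{t-k}}\eta_{t-k}.\tag{4}$$

**Definition 2.3.** The class $\mathcal M_p(s)$: For an integer $s\ge2$, this consists of the contractive models on $\mathbb R^p$ in which the regime is a function of at most $d$ fixed coordinates, and each row of each $A_j$ has at most $s$ nonzero entries. In $\mathcal M_p(\infty)$ the rows are unrestricted, and the regime may be any Borel function of at most $d$ linear combinations of the coordinates.

Throughout, we put
$$a=\frac{\log(1/\rho)}{\log s},\qquad b=\frac{\log(1/\rho)}{\log l},\qquad\kappa=1-\alpha(a+b),$$
with $a=0$ when $s=\infty$.

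### 2.3 A Tail Inequality for a Single Lag.

The difficulty in (4) is that the matrices multiplying $\eta_{t-k}$ depend on $\eta_{t-k}$. Our main tool bounds the effect of this dependence.

**Proposition 2.1.** *In a contractive model, for $\|v\|\le1$, $k\ge0$ and $x>0$,*
$$\mathbb P(|Y_k|>\rho^kx)\le C(1+k+\log^+x)^C\,x^{-\alpha}N_k(x).$$
*For any partition one may take $N_k(x)=\min\{p,l^k\}$. In $\mathcal M_p(s)$ one may take*
$$N_k(x)=\min\big\{p,\ \rho^{-k/(a+b)},\ x^{2/(1+2a)}\big\}.$$

One can read $N_k(x)$ as the number of coordinates that the regimes can search, in $k$ steps, for a shock of size $x$.

## 3. Why Can Moments Be Lost?

The loss requires high dimension, endogeneity and heavy tails together.

- If $p$ is fixed, then $\|z_t\|\le\sum_k\rho^k\|\eta_{t-k}\|$ has all moments of order below $\alpha$.
- If the regimes are independent of the noise, we can condition on them. Rosenthal's inequality gives $(\mathbb E|Y_k|^q)^{1/q}\le C_q\rho^k$ for $2\le q<\alpha$, in every dimension.
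- If the noise is Gaussian, $|Y_k|$ is at most the largest of $l^k$ absolute Gaussian linear forms. Hence $(\mathbb E|Y_k|^q)^{1/q}\le C\rho^k\sqrt{q+k}$, for any partition.

With all three features present, the regimes can locate a rare shock and steer it to a designated coordinate. The following count is only a guide to the proofs.

Suppose one of $N$ coordinates receives a shock of size $x$. This has probability about $Nx^{-\alpha}$. To detect it, the threshold variable computes a normalized sum of the $N$ coordinates. With $s$-sparse rows this takes $\log_sN$ steps, so the shock appears with size $xN^{-1/2-a}$. It is visible if $x\gtrsim N^{1/2+a}$. The regimes then spell out its address in $\log_lN$ further steps and deliver it with size $y=xN^{-a-b}$. The level $y$ is thus reached with probability $y^{-\alpha}N^\kappa$, and visibility restricts $N$ to at most $y^{2/(1-2b)}$.

We show that this strategy can be implemented in (1), and that no model in $\mathcal M_p(s)$ does substantially better. Both parts borrow from adaptive sensing. The search is a version of compressive binary search (Davenport and Arias-Castro, 2012). The converse compares the system with one from which the large shocks have been removed, following the idea of Arias-Castro, Candès and Davenport (2013). In our setting, the search must be run by $l$ fixed sparse contractions, in stationarity, with fresh heavy tailed noise entering every coordinate.

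## 4. The Main Result.

If $\kappa\le0$, put $\psi_p(y)=y^{-\alpha}$ and $\alpha^*=\alpha$. If $\kappa>0$, so that $b<1/\alpha<1/2$, put
$$\psi_p(y)=y^{-\alpha}\min\{p,\ y^{2/(1-2b)}\}^{\kappa},\qquad\alpha^*=\alpha-\frac{2\kappa}{1-2b}=\frac{\alpha-2+2\alpha a}{1-2b}.$$
In both cases $\sup_p\psi_p(y)=y^{-\alpha^*}$ and $\alpha-2<\alpha^*\le\alpha$.

**Proposition 4.1.** Tails of a self-exciting threshold VAR. *For all $p\ge1$, $2\le s\le\infty$ and $y\ge3$,*
$$\frac{\psi_p(y)}{C(\log y)^C}\ \le\ \sup_{\mathcal M_p(s)}\ \sup_{\|v\|\le1}\mathbb P(|v^\top z_t|>y)\ \le\ C(\log y)^C\,\psi_p(y).$$
*The lower bound is attained by a coordinate of a model whose regime records which of $l$ intervals contains a single threshold coordinate.*

**Proposition 4.2.** Moments. *Fix $s$ and $q>0$, and let $\mu_q(p)$ be the supremum of $\mathbb E|v^\top z_t|^q$ over $\mathcal M_p(s)$ and $\|v\|\le1$.*

1. *If $q<\alpha^*$, then $\sup_p\mu_q(p)<\infty$.*
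2. *If $\alpha^*<q<\alpha$, then $\mu_q(p)=p^{(q-\alpha^*)(1/2-b)+o(1)}$ as $p\to\infty$.*
3. *We have $\sup_p\mu_q(p)<\infty$ for every $\rho<1$ if and only if $q\le\alpha-2$.*

*Remark 4.1.* There is no conflict with the fixed dimensional theory. When $\kappa>0$, the index $\alpha^*$ governs levels up to $p^{1/2-b}$, and the index $\alpha$ takes over beyond them. The extremal model depends on $p$ and $y$.

*Remark 4.2.* The index $\alpha^*$ does not depend on $d$. No moments are lost exactly when
$$\alpha\log\frac1\rho\,\Big(\frac1{\log l}+\frac1{\log s}\Big)\ge1,$$
a condition symmetric in the number of regimes and the sparsity.

The bound of two lost moments comes from having finitely many threshold variables. Model (1) allows any partition, and then the loss can be total.

**Proposition 4.3.** Arbitrary partitions.

1. *If $l\rho^\alpha<1$, every contractive model satisfies $\mathbb P(|v^\top z_t|>y)\le C(\log y)^Cy^{-\alpha}$ for $\|v\|\le1$ and $y\ge3$.*
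2. *If $l\rho^\alpha>1$, then for every $p$ there is a contractive model with at most two nonzero entries per row, and a coordinate $o$, such that*
$$\mathbb P\big(|z_{t,o}|>c\,p^{(1/\alpha-b)/2}\big)\ge c.$$

In part 2 the exponent is positive, so these coordinates are not tight as $p\to\infty$.

## 5. Examples.

**Example 5.1.** Two regimes with Student noise.

Take $t_3$ noise and $l=s=2$, so that $a=b=\log_2(1/\rho)$. Moments are lost once $\rho>2^{-1/6}\approx0.891$. The worst case variance is unbounded in $p$ once $\rho>2^{-1/10}\approx0.933$. At $\rho=0.95$ we have $\alpha^*\approx1.69$.

**Example 5.2.** Fourth moments.

Wang and Tsay (2023) obtain their sub-Gaussian rate under bounded fourth moments of the series. By Proposition 4.2, this moment assumption holds uniformly over $\mathcal M_p(s)$ and $p$, for every $\rho<1$, exactly when $\alpha\ge6$.

**Example 5.3.** Penalized estimation with a known partition.

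Fix a regime $j$ and an equation $i$. Let $\beta^*$ be the $i$th row of $A_j$, and suppose it has at most $s<\infty$ nonzero entries. Given $z_0,\dots,z_n$, let $n_j=\sum_{t=1}^n\mathbb 1(S_{t-1}=j)$ and $D_k^2=1+n^{-1}\sum_{t=1}^nz_{t-1,k}^2$. With $\ell$ the Huber loss with cut-off $1$, define
$$\hat\beta\in\arg\min_\beta\Big\{\frac1n\sum_{t=1}^n\mathbb 1(S_{t-1}=j)\,\ell(z_{ti}-\beta^\top z_{t-1})+\lambda_n\sum_kD_k|\beta_k|\Big\},\qquad\lambda_n=10\sqrt{\frac{\log(np)}n}.$$

**Proposition 5.1.** *Consider any contractive model, and let $\sigma_*^2=1+\max_k\mathbb Ez_{tk}^2$ and $\pi,\delta\in(0,1)$. There is a constant $C$, which may also depend on $\pi$, such that $n\ge C\sigma_*^2s\log(np)/\delta$ implies*
$$\mathbb P\Big(n_j\ge\pi n\ \text{ and }\ \|\hat\beta-\beta^*\|>C\sigma_*\sqrt{\frac{s\log(np)}{n\delta}}\Big)\le\delta+\frac C{np}.$$

*Remark 5.1.* For a frequently visited regime, the marginal variance is thus the only price of dependence in this bound. Section 4 shows that $\sigma_*$ is bounded in $p$ when $\alpha^*>2$, and for all partitions when $l\rho^\alpha<1$. In particular, it is bounded over $\mathcal M_p(\infty)$ for every $\rho<1$ if $\alpha\ge4$. By comparison, the result of Halder and Michailidis involves a regeneration constant of the $p$-dimensional chain and a weighted restricted eigenvalue, both of which depend on $p$.

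The proof combines known devices: standardized penalties (Belloni and Chernozhukov, 2011), martingale small ball bounds (Simchowitz et al., 2018) and Maurey sparsification as in Oliveira (2016).

## 6. Discussion

Contraction of every regime does not guarantee that a high dimensional threshold VAR inherits the moments of its noise. Moment assumptions on the observed series are therefore a real restriction in this model, and Propositions 4.1–4.3 say when they follow from assumptions on the noise.

The lower bounds are worst case statements with large logarithmic factors. They do not say that a typical fitted model loses moments. We have not determined the exact logarithmic powers, the case $l\rho^\alpha=1$ for arbitrary partitions, or the behaviour when $d$ grows with $p$. Nor do we claim that $\alpha^*>2$ is necessary for estimation at the rate of Proposition 5.1.

## Appendix A. Proofs of propositions.

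### A.1 Proof of Proposition 2.1.

By stationarity, take $Y_k=v^\top A_{S_{k-1}}\cdots A_{S_0}\eta_0$. We may assume $x\ge1$. Set $M=x/(C_1\sqrt{1+k+\log x})$, with $C_1\ge1$ so large that
$$2l^k\exp(-x^2/8M^2)\le x^{-\alpha}.$$
If $M<1$, the claimed bound exceeds one for large $C$. So assume $M\ge1$.

**Step 1.** Split the noise.

Independently over $i$, draw three independent variables:

- $\xi_i$, with the law of $\eta$ given $|\eta|\le M$;
- $R_i$, with the law of $|\eta|$ given $|\eta|>M$;
- $\delta_i$, Bernoulli with mean $\mathbb P(|\eta|>M)$.

Given these, draw a sign $\varepsilon_i$ with mean $\xi_i/R_i$, and put $\Delta_i=\delta_i(\varepsilon_iR_i-\xi_i)$. Since $\mathbb E\xi_i=0$, the sign is fair given $(R_i,\delta_i)$. Hence $\xi_i+\Delta_i$ has density $f$, and we may take $\eta_0=\xi+\Delta$. Given $\xi$, the $\Delta_i$ are independent and centered, with
$$\mathbb P(\Delta_i\ne0\mid\xi)\le CM^{-\alpha},\qquad\mathbb E[\Delta_i^2\mid\xi]\le\mathbb E[\eta^2\mathbb 1(|\eta|>M)]\le CM^{2-\alpha}.\tag{5}$$

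For $\omega=(\omega_0,\dots,\omega_{k-1})\in[l]^k$, let $v_\omega^\top=\rho^{-k}v^\top A_{\omega_{k-1}}\cdots A_{\omega_0}$, so that $\|v_\omega\|\le1$. Hoeffding's inequality gives $\mathbb P(\max_\omega|v_\omega^\top\xi|>x/2)\le x^{-\alpha}$. It remains to bound the probability of
$$E=\{|v_{(S_0,\dots,S_{k-1})}^\top\Delta|>x/2\}.$$
By (5), Chebyshev's inequality and $M\le x$, each fixed word satisfies
$$\mathbb P(|v_\omega^\top\Delta|>x/2\mid\xi)\le CM^{-\alpha}.\tag{6}$$
Thus $\mathbb P(E)\le Cl^kM^{-\alpha}$. Also $\mathbb P(E)\le\mathbb P(\Delta\ne0)\le CpM^{-\alpha}$. This proves the claim for arbitrary partitions, and for $k=0$.

**Step 2.** Move the visible part of $\Delta$ into the later noise.

Now let the model be in $\mathcal M_p(s)$ and $k\ge1$. The regime is a function of $\Pi z_t$, where $\Pi$ is an orthogonal projection of rank at most $d$, diagonal when $s<\infty$.

For $j\in[l]$, consider the process in which $S_0$ is set to $j$ and later regimes follow the usual rule. It agrees with the original process on $\{z_0\in\mathcal G_j\}$. At the cost of a factor $l$, it suffices to bound the probability of $E$ for this modified process.

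Put $\zeta_0=\Delta$ and, for $t\ge1$,
$$h_t=\Pi A_{S_{t-1}}\zeta_{t-1},\qquad\zeta_t=(I-\Pi)A_{S_{t-1}}\zeta_{t-1}.$$
Let $w_t=z_t-\zeta_t$. Then $w_0=A_{S_{-1}}z_{-1}+\xi$, and for $t\ge1$,
$$w_t=A_{S_{t-1}}w_{t-1}+h_t+\eta_t,\qquad\Pi w_t=\Pi z_t.\tag{7}$$
In particular, $S_t$ is a function of $w_t$. Moreover $h_t=\Gamma_t\Delta$, where
$$\Gamma_t=\Pi A_{S_{t-1}}(I-\Pi)A_{S_{t-2}}\cdots(I-\Pi)A_{S_0}$$
is a function of $w_1,\dots,w_{t-1}$. It satisfies $\|\Gamma_t\|_F^2\le d\rho^{2t}$ and has at most $ds^t$ nonzero columns.

**Step 3.** Change the measure.

Fix $0\le r\le k-1$. For $0\le t\le r$, let $Q_t$ be the law of $(\xi,\Delta,w_0,\dots,w_r)$ when the shifts $h_1,\dots,h_t$ are deleted from the recursion (7). The regimes and the remaining shifts are still the same functions of $\Delta$ and the $w$'s. Then $Q_0$ is the true law. Under $Q=Q_r$, the vector $\Delta$ is independent of $(w_0,\dots,w_r)$ given $\xi$.

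The laws $Q_{t-1}$ and $Q_t$ differ only in the conditional law of $w_t$, and both agree with $Q$ on the earlier variables. By (3),
$$d_H^2(Q_{t-1},Q_t)\le\mathbb E_Q\min\{2,C_0\|\Gamma_t\Delta\|^2\}.$$
Conditional independence and (5) give
$$Q(\Gamma_t\Delta\ne0)\le Cs^tM^{-\alpha},\qquad\mathbb E_Q\|\Gamma_t\Delta\|^2\le C\rho^{2t}M^{2-\alpha}.$$
By the triangle inequality, with an empty maximum read as zero,
$$d_H^2(Q_0,Q)\le Ck^2M^{-\alpha}\max_{1\le t\le r}\min\{s^t,\rho^{2t}x^2\}.$$

Let $F$ be the event that $|v_\omega^\top\Delta|>x/2$ for some word $\omega$ beginning with $(S_0,\dots,S_r)$. Then $E\subseteq F$. Conditional independence and (6) give $Q(F)\le Cl^{k-1-r}M^{-\alpha}$. Since $Q_0(F)\le2Q(F)+2d_H^2(Q_0,Q)$,
$$\mathbb P(E)\le CM^{-\alpha}\Big[l^{k-1-r}+k^2\max_{1\le t\le r}\min\{s^t,\rho^{2t}x^2\}\Big].\tag{8}$$

**Step 4.** Choose $r$.

First take $r=\lfloor ka/(a+b)\rfloor$. Then $l^{k-1-r}$, and $s^t$ for $1\le t\le r$, are at most $\rho^{-k/(a+b)}$.

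Next take $r=k-1$. For finite $s$ we have $\rho^{2t}=(s^t)^{-2a}$, and $\min\{u,u^{-2a}x^2\}\le x^{2/(1+2a)}$ for all $u>0$. For $s=\infty$, use $\rho^{2t}x^2\le x^2$.

Substituting these two choices and the value of $M$ into (8) finishes the proof. ∎

### A.2 Proof of Proposition 4.1: upper bound.

Put $N=\rho^{-k/(a+b)}$ and $x_k=y\rho^{-k}=yN^{a+b}$. We claim that
$$x_k^{-\alpha}N_k(x_k)\le\psi_p(y).\tag{9}$$
We have $x_k^{-\alpha}N=y^{-\alpha}N^\kappa$, which settles the case $\kappa\le0$. If $\kappa>0$, this expression increases in the real variable $N$, whereas $x_k^{-\alpha}p$ and $x_k^{-\alpha+2/(1+2a)}$ decrease. It meets them at $N=p$ and $N=y^{2/(1-2b)}$ respectively. This proves (9).

Proposition 2.1 with $x=\rho^{-k/2}$ and $N_k(x)\le x^2$ gives
$$\mathbb P(|Y_k|>\rho^{k/2})\le C(1+k)^C\rho^{k(\alpha-2)/2}.$$
Choose an integer $k_0\le C\log y$ such that these probabilities sum to at most $y^{-\alpha}$ over $k>k_0$, and $\sum_{k>k_0}\rho^{k/2}\le1$.

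For $k\le k_0$, apply Proposition 2.1 at $x_k/(2k_0+2)$. Since $N_k$ is nondecreasing, (9) yields
$$\mathbb P\Big(|Y_k|>\frac y{2k_0+2}\Big)\le C(\log y)^C\psi_p(y).$$
A union bound in (4) proves the upper bound. ∎

In particular, with $\epsilon=\min\{1,(\alpha-2)/2\}$, every model in $\mathcal M_p(s)$ satisfies
$$\mathbb P(|v^\top z_t|>y)\le Cy^{-\epsilon}\qquad(y>0,\ \|v\|\le1).\tag{10}$$

### A.3 Proof of Proposition 4.1: lower bound.

The model with all $A_j=0$ gives the lower bound $c_0y^{-\alpha}$. So assume $\kappa>0$, which implies $l\rho^2>1$. Fix an integer $m\ge2$ and a real $L\ge1$. With $K$ as in (2), put
$$N=l^m,\quad J=\lceil\log_sN\rceil,\quad\Lambda=\lceil\log_2m\rceil,\quad T=J+\Lambda,\quad q_i=(i-\Lambda-1)_+,\quad R=4K.$$
Take $J=1$ if $s=\infty$.

**Step 1.** Construct the model.

We call coordinates *nodes*. A node *reads* another with weight $w$ in regime $j$ if the corresponding entry of $A_j$ is $\rho w$. All unspecified entries are zero. We use three operations, each of which creates new nodes.

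- *Copy.* A new array reads an old array entry by entry, with weight $1$, in all regimes.
- *Select.* From an array indexed by $[l]^q$, create one indexed by $[l]^{q-1}$. In regime $j$, its node $\omega$ reads the old node $j\omega$ with weight $1$.
- *Add.* Given $n$ nodes, create a tree with these nodes as leaves, all at the same depth. In all regimes, a parent with $n_1$ leaves below it reads a child with $n_2$ leaves below it with weight $\sqrt{n_2/n_1}$. Each parent's weights have Euclidean norm one, and the product of the weights from any leaf to the root is $n^{-1/2}$. Parents with a single child are allowed.

Start with $N$ *sources*, indexed by $\omega=(\omega_1,\dots,\omega_m)\in[l]^m$, which read nothing. Create branches $i=0,\dots,m$. Each begins with an array whose node $\omega$ reads source $\omega$, in all regimes, with weight $g_i(\omega)/\sqrt{m+1}$. Here
$$g_0(\omega)=1,\qquad g_i(\omega)=R^{\omega_i-l}\rho^{\Lambda+1-i}l^{-q_i/2}\quad(1\le i\le m).$$
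Note that $g_i(\omega)\le(l\rho^2)^{-q_i/2}\le1$.

Branch $0$ carries the shock. It continues with $T$ copies and then $m$ selections, ending in one node $o$.

Branch $i\ge1$ reports the letter $\omega_i$. For each prefix of length $q_i$, it adds the $l^{m-q_i}$ nodes with that prefix, using a tree of depth $J$ with at most $s$ children per parent. It continues with $i-1-q_i$ copies and then $q_i$ selections, ending in one node.

Finally, add the last nodes of branches $1,\dots,m$, using a tree of depth $\Lambda$ with at most two children per parent. Its root $u$ is the threshold coordinate. Set
$$S_t=j\quad\text{when}\quad LR^j/2<z_{t,u}\le LR^{j+1}/2,$$
extending the first and last intervals to $-\infty$ and $+\infty$.

There are at most $Cm^2N$ nodes, and every row has at most $s$ nonzero entries. The rows of the branches' first arrays involve only the sources. They form a block with orthogonal columns of norm at most $\rho$. The other rows do not involve the sources and have norm at most $\rho$. Their supports are disjoint, because in each regime a non-source node is read at most once. Hence $\|A_j\|_2\le\rho$. After padding with isolated nodes, the model belongs to $\mathcal M_p(s)$ whenever $p\ge Cm^2N$.

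**Step 2.** Follow an impulse.

Place a unit impulse at source $\omega$ at time $0$, and propagate it by the matrices. Through branch $i$, it can reach $u$ only at time
$$1+J+(i-1-q_i)+q_i+\Lambda=T+i.$$
In branch $0$, and in each branch with $q_i>0$, it reaches the input of the first selection at time $T+1$. The successive selections therefore use $S_{T+1},S_{T+2},\dots$.

Suppose $S_{T+r}=\omega_r$ for $1\le r<i$. Since $q_i<i$, the impulse survives the selections in branch $i$. Its contribution to $z_{T+i,u}$ is
$$\frac{\rho^{T+i}g_i(\omega)}{\sqrt{m(m+1)\,l^{m-q_i}}}=GR^{\omega_i},\qquad G=\frac{R^{-l}\rho^{T+\Lambda+1}}{\sqrt{m(m+1)N}}.\tag{11}$$
If $S_{T+r}=\omega_r$ for all $1\le r\le m$, its contribution to $z_{T+m+1,o}$ is $\rho^{T+m+1}/\sqrt{m+1}$.

Put $x=L/G$. Since $\rho^{-J}\le\rho^{-1}N^a$ and $\rho^{-\Lambda}\le Cm^C$,
$$L\le x\le Cm^CLN^{1/2+a}.\tag{12}$$

**Step 3.** Control the remaining noise.

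Fix $\omega$, and let $X=\eta_{0,\omega}$ be the innovation of source $\omega$ at time $0$. Let $z'$ solve (1) with the same past and the same innovations, except that $X$ is replaced by an independent copy $X'$. Then $z'$ is stationary and independent of $X$. Define
$$\bar z_{T+1}=z'_{T+1},\qquad\bar z_{T+i+1}=A_{\omega_i}\bar z_{T+i}+\eta_{T+i+1}\quad(1\le i\le m).$$
Consider the event
$$F_\omega=\Big\{|X'|\le x,\quad\max_{1\le i\le m}|\bar z_{T+i,u}|\le L,\quad|\bar z_{T+m+1,o}|\le L\Big\},$$
which is independent of $X$.

Each coordinate of $\bar z_{T+i}$ is the sum of two terms. One is $v^\top z'_{T+1}$ for a deterministic $v$ with $\|v\|\le1$. The other is centered, with variance at most $\mathbb E\eta^2/(1-\rho^2)$. By (10) and Chebyshev's inequality, $\mathbb P(F_\omega^c)\le CmL^{-\epsilon}$. This is at most $1/2$ provided
$$L\ge C_2m^{1/\epsilon}.\tag{13}$$
By (2), the event $E_\omega=F_\omega\cap\{2x<X\le(K-1)x\}$ then has probability at least $cx^{-\alpha}$.

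**Step 4.** Show that the regimes spell out $\omega$.

On $E_\omega$ we have $x<X-X'\le Kx$. No source affects $u$ within $T$ steps. By induction, $z$ and $z'$ therefore have the same regimes through time $T$.

Suppose $S_{T+r}=\omega_r$ for $1\le r<i$. Then $z_{T+i}-\bar z_{T+i}$ is $X-X'$ times the propagated impulse. By (11),
$$LR^{\omega_i}/2\le LR^{\omega_i}-L<z_{T+i,u}\le KLR^{\omega_i}+L\le LR^{\omega_i+1}/2.$$
Hence $S_{T+i}=\omega_i$. By induction, $(S_{T+1},\dots,S_{T+m})=\omega$ on $E_\omega$. In particular, the $N$ events $E_\omega$ are disjoint.

Since $\rho^m=N^{-b}$ and $N^{1/2-b}\ge1$, on each of them
$$z_{T+m+1,o}\ge\frac{x\rho^{T+m+1}}{\sqrt{m+1}}-L\ge R^lLN^{1/2-b}-L>LN^{1/2-b}.$$

**Step 5.** Choose the parameters.

Take $L=yN^{b-1/2}$. By stationarity and (12),
$$\mathbb P(z_{t,o}>y)\ge cNx^{-\alpha}\ge cm^{-C}y^{-\alpha}N^\kappa,\tag{14}$$
provided $p\ge Cm^2N$ and (13) holds.

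Let $N_*=\min\{p,y^{2/(1-2b)}\}$. Any $N\le N_*$ has $m\le C\log y$. So, for $C_3$ large, both requirements hold whenever $N\le N_*/(C_3(\log y)^{C_3})$. Taking the largest such $m\ge2$ in (14) gives the lower bound. If there is no such $m$, then $N_*\le C(\log y)^C$, and the model with all $A_j=0$ suffices. ∎

### A.4 Proof of Proposition 4.2.

Part 1 follows by integrating the upper bound of Proposition 4.1.

For part 2, let $y_p=p^{1/2-b}$. The function $y^q\psi_p(y)$ is a positive power of $y$ below $y_p$, and a constant times a negative power above it. Integration gives $\mu_q(p)\le y_p^{q-\alpha^*}p^{o(1)}$. The lower tail bound at $y_p$ and Markov's inequality give the reverse bound.

For part 3, note that $\alpha^*>\alpha-2$ for every $\rho<1$, while $\alpha^*\to\alpha-2$ as $\rho\to1$. Parts 1 and 2 therefore settle $q<\alpha$. For $q\ge\alpha$, the noise itself has no $q$th moment. ∎

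### A.5 Proof of Proposition 4.3.

For part 1, apply Proposition 2.1 with $N_k\le l^k$ to the events $\{|Y_k|>y/(2(k+1)^2)\}$. This gives
$$\mathbb P(|v^\top z_t|>y)\le Cy^{-\alpha}\sum_{k\ge0}(1+k+\log y)^C(l\rho^\alpha)^k\le C(\log y)^Cy^{-\alpha}.$$

For part 2, bounded $p$ is covered by $A_j=0$. Otherwise, let $m\ge2$ be the largest integer with $2l^m\le p$. Put $\gamma=\rho l^{1/\alpha}>1$ and $\theta=\rho/\sqrt2$.

**Step 1.** Construct the model.

The nodes are a root $o$ and the words $\omega$ of length $1\le|\omega|\le m$. Any remaining coordinates are isolated. Set
$$(A_jz)_o=\theta(z_o+z_j),\qquad(A_jz)_\omega=\rho z_{j\omega}\ \ (|\omega|<m),\qquad(A_jz)_\omega=0\ \ (|\omega|=m).$$
The rows have disjoint supports and norm at most $\rho$, so $\|A_j\|_2\le\rho$.

Give the word $\omega$ the *score* $\rho^{|\omega|}z_{t,\omega}$. Let $S_t$ be the first letter of the word with the largest score, breaking ties in a fixed order. The root plays no part in this rule. By iteration, the score of $\omega$ at time $t$ is a sum of terms $\rho^i\eta_{t',\omega'}$, one for each length $|\omega'|=i\in[|\omega|,m]$, with $t-m<t'\le t$.

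**Step 2.** Steer a shock to the root.

For a time $t$ and a word $\omega$ of length $m$, let $F_{t,\omega}$ be the event
$$\sum_{i=1}^m\rho^i\max\big\{|\eta_{t',\omega'}|:\ |t'-t|\le m,\ |\omega'|=i,\ (t',\omega')\ne(t,\omega)\big\}\le U,$$
where $U=C_4m^{1/\alpha}\gamma^m$. The expected maximum of $n$ copies of $|\eta|$ is at most $Cn^{1/\alpha}$. So the sum has mean at most $Cm^{1/\alpha}\gamma^m$, and $\mathbb P(F_{t,\omega})\ge1/2$ for $C_4\ge1$ large.

Put $X=\eta_{t,\omega}$ and $x=3U\rho^{-m}=3C_4(ml^m)^{1/\alpha}$. Suppose $F_{t,\omega}$ holds and $X>x$. At times $t,\dots,t+m-1$, a word carrying $X$ has score above $2U$, and every other word has score at most $U$. By induction,
$$(S_t,\dots,S_{t+m-1})=\omega.$$
From time $t+m$ on, $X$ appears only in the root. Thus, given $z_{t-1}$ and all other innovations, the entire regime sequence is the same for every $X>x$. For $r\ge0$ we therefore have
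$$z_{t+m+r,o}=\theta^r\rho^mX/\sqrt2+W,\tag{15}$$
where $W$ does not depend on $X\in(x,\infty)$.

**Step 3.** Sum over the shocks.

Choose $\epsilon_1\in(0,1]$ with $\theta^{\epsilon_1}\ge\gamma^{-1/2}$. Take $t=-m-r$, for an integer $0\le r\le\epsilon_1m$. The coefficient of $X$ in (15) is then at least $2\gamma^{m/2}/x$. So the values $X>x$ for which $|z_{0,o}|\le\gamma^{m/2}$ lie in an interval of length at most $x$.

Such an interval misses either $(2x,(K-1)x]$ or $(Kx,\infty)$, and both have probability at least $cx^{-\alpha}$. Since $X$ is independent of the conditioning variables,
$$\mathbb P\big(F_{t,\omega},\ \eta_{t,\omega}>x,\ |z_{0,o}|>\gamma^{m/2}\big)\ge cx^{-\alpha}\ge\frac c{ml^m}.$$
There are at least $\epsilon_1ml^m$ such pairs $(t,\omega)$. Their events are disjoint, because the times differ by at most $m$, so that $\rho^m\eta_{t,\omega}>3U$ violates every other $F_{t',\omega'}$.

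Hence $\mathbb P(|z_{0,o}|>\gamma^{m/2})\ge c$. Finally, $\gamma^m=(l^m)^{1/\alpha-b}$ and $l^m>p/(2l)$. ∎

### A.6 Proof of Proposition 5.1.

Constants may now depend on $\pi$. Let $\mathcal L_n$ denote the loss term in the definition of $\hat\beta$, and let $\mathcal J$ be the support of $\beta^*$. Put
$$|v|_D=\sum_kD_k|v_k|,\qquad V=\sum_{k\in\mathcal J}D_k^2.$$
We have $\mathbb E\|z_t\|^2\le Cp$ and $\mathbb EV\le s\sigma_*^2$. Outside an event of probability $\delta+C/(np)$, therefore,
$$\max_{0\le t<n}\|z_t\|\le np,\qquad V\le s\sigma_*^2/\delta.\tag{16}$$
We work on (16). Each further exceptional event below has probability at most $C/(np)$, using $n\ge C\log(np)$.

**Step 1.** Verify a deviation condition.

The variables $\ell'(\eta_{ti})$ are symmetric, bounded by one and independent of the past. Hoeffding's exponential supermartingale gives, for each fixed $R>0$,
$$\mathbb P\big(|\nabla_k\mathcal L_n(\beta^*)|>\lambda_nR/4,\ D_k\le R\big)\le2e^{-n\lambda_n^2/32}\le2(np)^{-3}.$$
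On (16), $1\le D_k\le2np$. A union bound over $k$ and dyadic $R\le4np$ yields
$$|\nabla_k\mathcal L_n(\beta^*)|\le\lambda_nD_k/2\quad\text{for all }k.\tag{17}$$

**Step 2.** Verify a curvature condition for sparse vectors.

Let $\mathcal T=\{1\le t\le n:S_{t-1}=j,\ |\eta_{ti}|\le1/2\}$, and define
$$\Phi(v)^2=\frac1n\sum_{t\in\mathcal T}\min\{(v^\top z_{t-1})^2,1/4\}.$$
The function $\Phi$ is even and subadditive. Since $\ell$ is convex and $\ell''=1$ on $(-1,1)$,
$$\mathcal L_n(\beta^*+v)-\mathcal L_n(\beta^*)-\nabla\mathcal L_n(\beta^*)^\top v\ge\Phi(v)^2/2.\tag{18}$$

Put $\nu=\pi\,\mathbb P(|\eta|\le1/2)/4$. By Azuma's inequality, $n_j\ge\pi n$ implies $|\mathcal T|\ge2\nu n$, except with probability $e^{-cn}$.

For a unit vector $v$, apply (3) to shifts parallel to $v$. It shows that the distribution function of $v^\top\eta_t$ is $\sqrt{C_0}$-Lipschitz. So there is a constant $\epsilon_2\in(0,1)$ such that the event $|v^\top z_t|\le2\epsilon_2$ has conditional probability at most $\nu/2$ given the past. By Azuma's inequality, it occurs at most $\nu n$ times among $t=0,\dots,n-1$, except with probability $e^{-cn}$.

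The $m$-sparse unit vectors have an $\epsilon_2/(np)$-net of size at most $(3np^2/\epsilon_2)^m$. Take $m=\lfloor c'n/\log(np)\rfloor$ with $c'$ small, and apply a union bound over the net. By (16), every $m$-sparse $v$ then satisfies $|v^\top z_{t-1}|\ge\epsilon_2\|v\|$ for at least $\nu n$ indices $t\in\mathcal T$. Hence, for some $c_1\in(0,1]$,
$$\Phi(v)\ge c_1\min\{1,\|v\|\}\quad\text{for all $m$-sparse }v.\tag{19}$$

**Step 3.** Extend it to all vectors.

Consider the Hilbert norm $\|v\|_*^2=\|v\|^2+n^{-1}\sum_{t=1}^n(v^\top z_{t-1})^2$. The $k$th coordinate vector $e_k$ has $\|e_k\|_*=D_k$.

For $v\ne0$, the random vector equal to $|v|_D\,\mathrm{sign}(v_k)e_k/D_k$ with probability $D_k|v_k|/|v|_D$ has mean $v$ and norm $|v|_D$. Averaging $m$ independent copies shows that some $m$-sparse $v'$ satisfies $\|v-v'\|_*\le|v|_D/\sqrt m$. By (19) and subadditivity,
$$\Phi(v)\ge c_1\|v\|-2|v|_D/\sqrt m\qquad(\|v\|\le1).\tag{20}$$

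**Step 4.** Conclude.

Let $v=(\hat\beta-\beta^*)/\max\{1,\|\hat\beta-\beta^*\|\}$. By convexity, the penalized objective at $\beta^*+v$ is at most its value at $\beta^*$. With (17) and (18), this gives
$$\Phi(v)^2\le3\lambda_n|v_{\mathcal J}|_D-\lambda_n|v_{\mathcal J^c}|_D.$$
Therefore $|v|_D\le4|v_{\mathcal J}|_D\le4\sqrt V\|v\|$.

The sample size condition and (16) ensure $V\le c_1^2m/256$, so (20) gives $\Phi(v)\ge c_1\|v\|/2$. It follows that
$$\|v\|\le12\lambda_n\sqrt V/c_1^2.$$
The sample size condition makes the right side smaller than one. Hence $v=\hat\beta-\beta^*$, and (16) gives the stated bound. ∎

## References

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59. arXiv:1111.4646.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics* 39.

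Brachner, C., Fasen, V. and Lindner, A. (2009). Extremes of autoregressive threshold processes. *Advances in Applied Probability* 41.

Davenport, M. A. and Arias-Castro, E. (2012). Compressive binary search. *IEEE International Symposium on Information Theory*.

Halder, S. and Michailidis, G. (2022). Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558.

Herrera-Marín, M. (2026). Quenched amplification and tail shaping in networked systems with memory and regime switching. arXiv:2605.00750.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

Liu, L. and Zhang, D. (2021). A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354.

Masini, R. P., Medeiros, M. C. and Mendes, E. F. (2022). Regularized estimation of high-dimensional vector autoregressions with weakly dependent innovations. *Journal of Time Series Analysis* 43. arXiv:1912.09002.

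Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166.

Pan, J. and He, Y. (2023). Tail behaviours of multiple-regime threshold AR models with heavy-tailed innovations. *Studies in Nonlinear Dynamics & Econometrics*. doi:10.1515/snde-2020-0071.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Wang, D. and Tsay, R. S. (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *Annals of Statistics* 51. arXiv:2107.11002.

Wang, S. G. W. and Tyagi, H. (2026). Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502.
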